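\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{Definition}{Definition}[section]
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Remark}{Remark}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Proposition}{Proposition}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\w}{\mathrm{w}}
\newcommand{\tT}{\widetilde{T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{The sharp RIP condition for weighted $l_1$ recovery\\ with unit-norm columns and random supports}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen and Li gave a restricted isometry condition, of order larger than $k$, under which weighted $l_1$ minimization recovers $k$-sparse signals with the help of a support estimate. We determine how far this condition can be relaxed when the matrix has unit-norm columns and the support and its estimate are random. We assume that the coordinates are independent, that each is selected with sufficiently small probability, and that $k$ is large. The signs need not be random. Suppose that the estimate contains $\alpha\rho k$ correct indices on average and receives weight $\omega$, and put $\Gamma=1-(1-\omega^2)\alpha\rho$. For every $t>0$, any fixed bound $\delta_{tk}\le\delta<\min\{1,t/\Gamma\}$ gives stable and robust recovery with probability $1-e^{-ck}$, in both the bounded $l_2$ and the Dantzig selector noise settings. We construct examples showing that this threshold is sharp over the class of distributions considered, and that the normalization of the columns cannot be dropped. For uniformly distributed supports we determine the necessary order up to an absolute constant factor. In particular, for $\omega=0$ it is enough to have a constant below $1$ at the order given by the number of missed indices, even if the accuracy of the estimate is below $50\%$.
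\end{abstract}

\section{Introduction}

Compressed sensing asks when a vector with few significant entries can be computed from a short list of linear measurements. One observes
\begin{equation}\label{model}
y=Ax+z,
\end{equation}
where $A\in\R^{n\times N}$ is known, $x\in\R^N$ is the signal and $z$ is an error. The standard decoder minimizes the $l_1$ norm among the vectors consistent with $y$ \cite{CT,CRT}. If an estimate $\tT$ of the support is available, the entries in $\tT$ can be penalized less \cite{VL,KXAH,FMSY}. For $0\le\omega\le1$ this gives the program
\begin{equation}\label{prog}
\underset{v\in\R^N}{\rm minimize}\ \ \|v\|_{1,\w}=\sum_i\w_i|v_i|\quad\text{subject to}\quad y-Av\in\mathcal B,
\end{equation}
where $\w_i=\omega$ on $\tT$ and $\w_i=1$ elsewhere. The usual choices of $\mathcal B$ are
\[
\mathcal B^{l_2}(\varepsilon)=\{z:\|z\|_2\le\varepsilon\},\qquad
\mathcal B^{DS}(\varepsilon)=\{z:\|A^Tz\|_\infty\le\varepsilon\}.
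\]
Guarantees for \eqref{prog} are commonly expressed through the restricted isometry property (RIP) of Cand\`es and Tao \cite{CT}. We keep its two sides apart.

\begin{Definition}
For $r>0$, let $\delta_r^-$ and $\delta_r^+$ be the least nonnegative numbers such that
\[
(1-\delta_r^-)\|v\|_2^2\le\|Av\|_2^2\le(1+\delta_r^+)\|v\|_2^2
\]
whenever $v$ has at most $\lceil r\rceil$ nonzero entries. The restricted isometry constant is $\delta_r=\max\{\delta_r^-,\delta_r^+\}$.
\end{Definition}

For $\omega=1$, the sharp condition for recovering all $k$-sparse signals is $\delta_{tk}<\sqrt{(t-1)/t}$ when $t\ge4/3$ (Cai and Zhang \cite{CZ}) and $\delta_{tk}<t/(4-t)$ when $t<4/3$ (Zhang and Li \cite{ZL}). Friedlander et al.\ \cite{FMSY} studied an estimate of size $\rho k$ in which a fraction $\alpha$ of the indices is correct. Chen and Li \cite{CL} carried the method of \cite{CZ} over to that setting and obtained the condition
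\begin{equation}\label{CLcond}
\delta_{tk}<\sqrt{\frac{t-d}{t-d+\gamma^2}},\qquad t>d,
\end{equation}
with $d\ge1$ and $\gamma$ as in Theorem \ref{thmCL} below. It improves on the unweighted bound when $\omega<1$ and $\alpha>1/2$. Ge, Chen and Ng \cite{GCN1,GCN2,GCN3} went on to treat weighted $l_p$ minimization and the remaining orders. All these results hold for every position of the support and of the estimate.

The example offered in \cite{CL} for the sharpness of \eqref{CLcond} has a one-dimensional kernel, which is fitted to one support and one estimate. This leaves open how much of \eqref{CLcond} is needed when the matrix is fixed first and the support and estimate are then drawn at random. We answer this question for matrices with unit-norm columns. The relevant parameter is
\begin{equation}\label{Gamma}
\Gamma=1-(1-\omega^2)\alpha\rho,
\end{equation}
the mean square of the weights on the true support. For large $k$, and for distributions with independent coordinates and small selection probabilities, we show that the threshold is
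\[
\delta_{tk}<\min\{1,\ t/\Gamma\}\qquad\text{for every }t>0.
\]
Thus, throughout the range $t>d$, the right side of \eqref{CLcond} can be raised to $1$. The order can moreover be lowered to $\Gamma k$, which for $\omega=0$ is the number of indices that the estimate misses. Wrong indices in the estimate do not enter the threshold. Even the case $\omega=1$ seems to be new: a fixed bound $\delta_k\le\delta<1$ suffices, whereas the worst case bound for general matrices is $1/3$. We give an example that matches the threshold for a suitable distribution, and a second one that matches the order up to a constant factor for the uniform distribution.

Recovery on random supports with a fixed matrix has been studied by Tropp \cite{Tr}, Cand\`es and Plan \cite{CP}, and Barg, Mazumdar and Wang \cite{BMW}. The closest work for our model is that of Ruetz and Schnass \cite{RS}, who allow nonuniform selection probabilities. These papers do not need the RIP, but their guarantees for $l_1$ minimization assume random signs and impose incoherence conditions containing $\log N$. Our hypothesis permits deterministic signs and, when $t\ge\Gamma$, coherence as close to $1$ as desired, so the results are of different kinds. Two recent preprints treat unweighted $l_1$ minimization on random supports under other hypotheses: \cite{CZJ} obtains linear sparsity for subsampled unitary matrices, and \cite{PC} gives a criterion for the Gaussian phase transition. To our knowledge, none of these works determines an RIP threshold.

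Our proof uses an inexact dual certificate, as in \cite{CP2}. The main step shows that the simplest candidate, a centered weighted sum of the active columns, violates the dual constraints by a total squared amount $o(k)$. It combines a counting argument of the kind used for the Johnson bound with a stopping argument of the kind introduced by Hoffmann-J\o rgensen \cite{HJ}. We then exclude approximate null vectors concentrated on the random support. For this we use decoupling and symmetrization in the manner of \cite{RV}, together with the contraction inequality, which serves a similar purpose in \cite{PC}.

Section \ref{sec2} fixes the random model and collects the known results that we need. Section \ref{sec3} states the recovery theorem and the examples, and Section \ref{sec4} contains the proofs.

\section{Preliminaries}\label{sec2}

The columns of $A$ are $a_1,\dots,a_N$, and $A_J$ is the submatrix with columns in $J$. The vector $h_J$ agrees with $h$ on $J$ and vanishes elsewhere. The norm $\|\cdot\|$ of a matrix is its operator norm. Throughout, $t>0$, $\rho\ge0$ and $\omega,\alpha\in[0,1]$ are fixed, with $\alpha\rho\le1$. We assume $\Gamma>0$, which excludes only the case $\omega=0$, $\alpha\rho=1$. We put $\nu=1+\rho-\alpha\rho$.

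A \emph{configuration} consists of a sign pattern $\sigma\in\{-1,0,1\}^N$ and an estimate $\tT\subseteq\{1,\dots,N\}$. We write
\[
T_0=\operatorname{supp}(\sigma),\qquad D=T_0\cup\tT,\qquad \xi_i=(\sigma_i,\mathbf 1_{i\in\tT}).
\]
A signal $x$ is \emph{compatible} with the configuration if $\sigma_ix_i=|x_i|$ for all $i\in T_0$. Its magnitudes, and its entries outside $T_0$, are unrestricted.

\begin{Definition}\label{defprior}
A \emph{$p$-diffuse prior of sparsity $k$} is a distribution on configurations under which $\xi_1,\dots,\xi_N$ are independent,
\[
\E|T_0|=k,\qquad \E|\tT|=\rho k,\qquad \E|T_0\cap\tT|=\alpha\rho k,
\]
and $p_i:=\Pp(i\in D)\le p$ for every $i$.

In the \emph{uniform model}, $(T_0,\tT)$ is uniformly distributed over the pairs with exactly these three cardinalities, which are assumed to be integers, and $\sigma$ is the restriction to $T_0$ of a sign vector fixed in advance.
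\end{Definition}

The variables $\xi_i$ need not be identically distributed or symmetric. For instance, all signs may be positive. Under a diffuse prior we have $\E|D|=\nu k$ and $\E\sum_i\w_i^2\sigma_i^2=\Gamma k$.

Recovery is governed by the sublinear function
\[
\Delta(h)=\sum_{i\in T_0}\w_i\sigma_ih_i+\sum_{i\notin T_0}\w_i|h_i|.
\]
If $x$ is compatible and $\|x+h\|_{1,\w}\le\|x\|_{1,\w}$, then the triangle inequality gives
\begin{equation}\label{cone}
\Delta(h)\le2\|x_{T_0^c}\|_{1,\w}=2\big(\omega\|x_{T_0^c}\|_1+(1-\omega)\|x_{\tT^c\cap T_0^c}\|_1\big).
\end{equation}
We call a configuration \emph{lost} if $\Delta(h)<0$ for some $h\in\ker A$. In that case, adding a small positive multiple of $h$ lowers the weighted norm of any vector whose signs on $T_0$ are given by $\sigma$. No such vector can solve \eqref{prog}, whatever $y$ and $\mathcal B$ are. Hence every signal $x$ with sign pattern $\sigma$ is reconstructed with error at least $\min_{i\in T_0}|x_i|$, at every noise level including zero.

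We use two standard inequalities. The first is symmetrization followed by contraction.

\begin{Lemma}[\cite{BLM}, Chapter 11]\label{lemSC}
Let $\chi_i$ be Bernoulli variables with means $p_i$ and let $\epsilon_i$ be uniform signs, all independent. For fixed vectors $b_i\in\R^n$ and a nonempty compact set $\mathcal K\subset\R^n$,
\[
\E\sup_{f\in\mathcal K}\sum_i(\chi_i-p_i)|\langle b_i,f\rangle|\le2\,\E\sup_{f\in\mathcal K}\Big\langle\sum_i\epsilon_i\chi_ib_i,f\Big\rangle .
\]
\end{Lemma}

\begin{Lemma}[Talagrand \cite{Ta}, Theorem 4.1.1]\label{lemTal}
Let $\xi=(\xi_1,\dots,\xi_N)$ have independent coordinates with values in a finite set, and suppose that $\Pp(\xi\in\mathcal G)>0$. For $r>0$, the following holds with probability at least $1-e^{-r^2/4}/\Pp(\xi\in\mathcal G)$: for every $h\in\R^N$ there is $\xi'\in\mathcal G$ such that $\sum_{i:\xi_i\ne\xi_i'}|h_i|\le r\|h\|_2$.
\end{Lemma}

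For comparison we recall the worst case result.

\begin{Theorem}[\cite{CL}, Theorem 3.1]\label{thmCL}
Let $T_0$ index the $k$ largest entries of $x$, and suppose that $|\tT|=\rho k$ and $|T_0\cap\tT|=\alpha\rho k$. Put $\gamma=\omega+(1-\omega)\sqrt{1+\rho-2\alpha\rho}$. Put $d=1$ if $\omega=1$, and $d=1-\alpha\rho+\max\{\alpha,1-\alpha\}\rho$ otherwise. If \eqref{CLcond} holds, then the solutions of \eqref{prog} satisfy the bounds \eqref{errl2} and \eqref{errDS} below, with $C$ depending on $t,d,\gamma$ and $\delta_{tk}$.
\end{Theorem}

\begin{Remark}
Theorem 3.2 of \cite{CL} asserts that \eqref{CLcond} is sharp when $d=1$ and $t$ is not too close to $1$. Its proof takes the weighted norm of the indicator of $T_0$ to be $k$, which requires $\omega=1$ or $\alpha\rho=0$. We make no use of that theorem.
\end{Remark}

\section{Main results}\label{sec3}

\begin{Theorem}\label{main}
Fix $0\le L<1$ and $0<U<t/\Gamma$. There are positive constants $p_0,k_0,c,C$, depending only on $t,\omega,\rho,\alpha,L,U$, with the following property. Let $k\ge k_0$, and let $A\in\R^{n\times N}$ have unit-norm columns and satisfy
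\begin{equation}\label{hyp}
\delta_{tk}^-\le L,\qquad\delta_{tk}^+\le U.
\end{equation}
Draw the configuration from a $p_0$-diffuse prior of sparsity $k$, or from the uniform model with $N\ge\nu k/p_0$. Then, with probability at least $1-e^{-ck}$, the following statements hold for all compatible signals $x$ and all $\varepsilon\ge0$.

If $y=Ax+z$ with $\|z\|_2\le\varepsilon$, then every solution of \eqref{prog} with $\mathcal B=\mathcal B^{l_2}(\varepsilon)$ satisfies
\begin{equation}\label{errl2}
\|\widehat x^{l_2}-x\|_2\le C\varepsilon+C\,\frac{\omega\|x_{T_0^c}\|_1+(1-\omega)\|x_{\tT^c\cap T_0^c}\|_1}{\sqrt k}.
\end{equation}
If $y=Ax+z$ with $\|A^Tz\|_\infty\le\varepsilon$, then every solution of \eqref{prog} with $\mathcal B=\mathcal B^{DS}(\varepsilon)$ satisfies
\begin{equation}\label{errDS}
\|\widehat x^{DS}-x\|_2\le C\sqrt k\,\varepsilon+C\,\frac{\omega\|x_{T_0^c}\|_1+(1-\omega)\|x_{\tT^c\cap T_0^c}\|_1}{\sqrt k}.
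\end{equation}
In particular, these conclusions hold if $\delta_{tk}\le\delta$ for a fixed $\delta<\min\{1,t/\Gamma\}$.
\end{Theorem}

\begin{Remark}
When $\varepsilon=0$ and $x$ is supported in $T_0$, recovery is exact. The lower constant $L$ can be any number below $1$, so only the upper constant has a nontrivial threshold. None of the constants depends on $n$ or $N$. The proof gives a very small $p_0$ and a very large $k_0$, and the theorem should be read as an asymptotic statement.
\end{Remark}

The next theorem shows that the threshold cannot be raised, and that the columns have to be normalized.

\begin{Theorem}\label{sharp}
Fix $p\in(0,1)$. In each of the following cases, for all sufficiently large $k$, there are a matrix $A$ with the stated properties and a $p$-diffuse prior of sparsity $k$ under which the configuration is lost with probability at least $1-e^{-ck}$. Here $c>0$ does not depend on $k$.
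\begin{description}
\item[{\rm(1)}] Given $U>t/\Gamma$, the matrix has unit-norm columns and
\[
\delta_{tk}\le U,\qquad\delta_{tk}^-\le1-\frac1{2U+2}.
\]
\item[{\rm(2)}] Given $t\ge\Gamma/2$ and $\delta>2t/(2t+\Gamma)$, the matrix has $\delta_{tk}\le\delta$. Its columns are not normalized.
\end{description}
\end{Theorem}

\begin{Remark}\label{remsharp}
Part (1) shows that $\min\{1,t/\Gamma\}$ is sharp when $t<\Gamma$. When $t\ge\Gamma$ the threshold is $1$, and $\delta_{tk}\le1$ does not suffice. Indeed, take $A=[I\ I]$ with $N=2\lceil\nu k/p\rceil$ and identically distributed $\xi_i$. With probability tending to one, two equal columns lie in $T_0$ and have equal weights. No signal with that sign pattern is then the unique solution of \eqref{prog}.

Randomness of the support is needed as well. Let the $k$ columns in $T_0$ form a regular simplex, and let all other columns be orthonormal and orthogonal to them. For $t<1$ we have $\delta_{tk}\to t$, yet $A\mathbf 1_{T_0}=0$. So no guarantee valid for all supports can allow $\delta_{tk}>t$, however small $\Gamma$ is.
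\end{Remark}

The prior in Theorem \ref{sharp} is concentrated on a small proportion of the columns, and the matrix is nearly square. A slightly weaker obstruction holds in the uniform model, with few rows.

\begin{Theorem}\label{unif}
Let $U>0$ satisfy $U-\log(1+U)>t/\Gamma$. There are $L<\min\{1,U\}$ and $K_0$ with the following property. Fix an integer $K\ge K_0$ and put $N=Kk$. For all sufficiently large $k$ there is a matrix with unit-norm columns and at most $2\Gamma k\log K$ rows that satisfies \eqref{hyp}, and for which the configuration in the uniform model is lost with probability tending to one as $k\to\infty$.
\end{Theorem}

The estimates behind Theorem \ref{unif} are standard ones for Gaussian matrices; compare \cite{BCT,DT,Gl}. Their interest here is that they nearly meet Theorem \ref{main}. We summarize the consequences.

\begin{Proposition}\label{prop}
Consider matrices with unit-norm columns, with $k$ large and with the prior sufficiently diffuse, or $N/k$ sufficiently large, as in Theorem \ref{main}.
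\begin{description}
\item[{\rm(1)}] If $t\ge\Gamma$, every fixed bound $\delta_{tk}\le\delta<1$ suffices. This covers all $t>d$. If $t<\Gamma$, some such bound fails for a suitable diffuse prior.
\item[{\rm(2)}] In the uniform model, the least order $tk$ at which every fixed bound $\delta<1$ suffices lies between $(1-\log2)\Gamma k$ and $\Gamma k$. The least order at which \eqref{hyp} suffices for a given $U$ and all $L<1$ lies between $(U-\log(1+U))\Gamma k$ and $U\Gamma k$. The ratio of the last two bounds tends to $1$ as $U\to\infty$.
\item[{\rm(3)}] If $\omega<1$ and $\alpha\rho>0$, then $\Gamma<1$. The critical order in {\rm(1)} is then smaller than for standard $l_1$ minimization, whether or not $\alpha>1/2$.
\end{description}
\end{Proposition}

These statements follow directly from Theorems \ref{main}--\ref{unif} and $\Gamma\le1\le d$. We do not determine the exact threshold in the uniform model.

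Table \ref{tab} illustrates the size of the change. With an estimate that is $90\%$ accurate and $\omega=0$, Theorem \ref{thmCL} requires an order above $k$, whereas order $k/10$ is enough on random supports. With accuracy $30\%$, condition \eqref{CLcond} is more restrictive than the unweighted condition, but on random supports the estimate still lowers the order to $0.7k$.

\begin{table}[htbp]
\centering
\begin{tabular}{cc|cc|c}
$\alpha$&$\omega$&$d$&bound \eqref{CLcond} at $t=4$&$\Gamma$\\ \hline
any&$1$&$1$&$0.866$&$1$\\
$0.9$&$0.4$&$1$&$0.933$&$0.244$\\
$0.9$&$0$&$1$&$0.968$&$0.1$\\
$0.5$&$0$&$1$&$0.866$&$0.5$\\
$0.3$&$0$&$1.4$&$0.806$&$0.7$
\end{tabular}
\caption{The case $\rho=1$. Theorem \ref{thmCL} needs $t>d$ and holds for all supports. In the setting of Theorem \ref{main}, any fixed constant below $1$ suffices at $t=\Gamma$.}\label{tab}
\end{table}

\begin{Remark}
Given $a>\Gamma$, choose $U$ large and $t$ with $U\Gamma<t<a(U-\log(1+U))$. The first step in the proof of Theorem \ref{unif} shows that a normalized Gaussian matrix with $\lceil2ak\log K\rceil$ rows satisfies \eqref{hyp} for some $L<1$, when $K=N/k$ is large and fixed and $k\to\infty$. Theorem \ref{main} therefore yields recovery from about $2\Gamma k\log(N/k)$ measurements, and the second step of that proof shows that the constant $2\Gamma$ is optimal. For $\omega=1$ this is the weak threshold of Donoho and Tanner \cite{DT}, reached here through restricted isometry bounds alone.
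\end{Remark}

\section{Proofs}\label{sec4}

Until the end of the proof of Theorem \ref{main}, $A$ has unit-norm columns and satisfies \eqref{hyp}, and the configuration is drawn from a $p$-diffuse prior. Put
\[
s=\lceil tk\rceil,\qquad G=A^TA,\qquad\Sigma=\sum_ip_ia_ia_i^T,\qquad v_j=a_j^T\Sigma a_j=\sum_ip_iG_{ij}^2 .
\]
The letter $C$ denotes constants depending only on the parameters in Theorem \ref{main}. The notation $o(\cdot)$ refers to $k\to\infty$ and $p\to0$, uniformly in $n$, $N$, $A$ and the prior. We always take $k$ large and $p$ small. In particular $2\le s\le N$, because $N\ge\nu k/p$.

We begin with some elementary consequences of \eqref{hyp}. The lower bound on pairs of columns gives $|G_{ij}|\le L$ for $i\ne j$. Splitting $J$ into blocks of size at most $s$ gives $\|A_J\|^2\le(1+U)(1+|J|/s)$, so that
\begin{equation}\label{AD}
\E\|A_D\|^2\le C.
\end{equation}
Split a vector $h$ into blocks $h^{(0)},h^{(1)},\dots$ of size $s$, in decreasing order of magnitude. Then $\sum_{l\ge1}\|h^{(l)}\|_2\le\|h\|_1/\sqrt s$. Hence there is a constant $C_0$ such that
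\begin{equation}\label{width}
\|Ah\|_2\le C_0\Big(\|h\|_2+\frac{\|h\|_1}{\sqrt k}\Big),\qquad
\|h\|_2\le C_0\Big(\|Ah\|_2+\frac{\|h\|_1}{\sqrt k}\Big).
\end{equation}

The threshold comes from the following count.

\begin{Lemma}\label{count}
Put $\mu=U/(s-1)$. If $\|\phi\|_2^2\le Y$ and $\theta>\sqrt{\mu Y}$, then
\[
\#\{j:|\langle a_j,\phi\rangle|\ge\theta\}\le\max\Big\{s,\frac Y{\theta^2-\mu Y}\Big\}.
\]
\end{Lemma}

\begin{proof}
Suppose that there are $m\ge s$ such columns. Change their signs to obtain $b_1,\dots,b_m$ with $\langle b_j,\phi\rangle\ge\theta$. The sum of any $s$ of them has squared norm at most $(1+U)s$, so the average inner product between distinct vectors among those $s$ is at most $\mu$. Averaging over the $s$-subsets gives the same bound among all $m$ vectors. Therefore
\[
m^2\theta^2\le Y\Big\|\sum_jb_j\Big\|_2^2\le Y(m+m^2\mu),
\]
which is the assertion.
\end{proof}

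Next we show that almost all of the numbers $v_j$ are small.

\begin{Lemma}\label{var}
We have $V:=\max_{|J|\le s}\sum_{j\in J}v_j=o(k)$. Consequently $v_j\le V/s=o(1)$ for all but $s$ indices, and
\begin{equation}\label{piv}
\sum_j\pi_jv_j=o(k)\qquad\text{whenever }0\le\pi_j\le1\text{ and }\sum_j\pi_j=O(k).
\end{equation}
In particular, $\tr\Sigma^2=\sum_jp_jv_j=o(k)$.
\end{Lemma}

\begin{proof}
Fix $\eta>0$ and $J$ with $|J|\le s$, and let $I=\{i:\|A_J^Ta_i\|_2^2\ge\eta\}$. Let $g$ be a standard Gaussian vector in $\R^J$. By Chebyshev's inequality, $\|g\|_2^2\le2s$ with probability at least $1-2/s$. On this event, the sum of $\langle a_i,A_Jg\rangle^2$ over any $s$ indices is at most $2(1+U)^2s$. So fewer than $s$ indices satisfy
\[
|\langle a_i,A_Jg\rangle|\ge2(1+U).
\]
Each $i\in I$ satisfies this inequality with probability at least $q_\eta>0$, the probability that a standard normal variable has modulus at least $2(1+U)/\sqrt\eta$. Taking expectations gives $|I|(q_\eta-2/s)\le s$. Thus $|I|\le2s/q_\eta$ for large $k$, and
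\[
\sum_{j\in J}v_j=\sum_ip_i\|A_J^Ta_i\|_2^2\le\eta\nu k+p(1+U)\frac{2s}{q_\eta}.
\]
Since $\eta$ is arbitrary, $V=o(k)$. Separating the $s$ largest $v_j$ from the others gives $\sum_j\pi_jv_j\le V+(V/s)\sum_j\pi_j$, which proves \eqref{piv}.
\end{proof}

The next lemma constructs the certificate. It will be used twice, with different parameters.

\begin{Lemma}\label{cert}
Fix $\Lambda>0$, $\lambda>1$, $0<b<1$ and $\theta\ge L$ with $\theta^2>\lambda^2\Lambda U/t$. Let $X=(X_1,\dots,X_N)$ be a random vector such that the pairs $(X_i,\mathbf 1_{i\in D})$ are independent, $|X_i|\le\mathbf 1_{i\in D}$, and $\sum_i\Var X_i\le\Lambda k$. Put $\phi=A(X-\E X)$. Then
\[
A^T\phi=X+r+e,\qquad r_D=0,\qquad\|r\|_\infty\le\theta+2b,
\]
and there is an event $\mathcal E$ with $\Pp(\mathcal E)\ge1-1/\lambda$ such that
\[
\|\phi\|_2^2\le\lambda\Lambda k\ \text{ on }\mathcal E,\qquad\E\big[\|e\|_2^2\mathbf 1_{\mathcal E}\big]=o(k).
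\]
\end{Lemma}

\begin{proof}
Write $c_j=\langle a_j,\phi\rangle$ and define
\[
e_j=c_j-X_j\quad(j\in D),\qquad e_j=\operatorname{sgn}(c_j)\,(|c_j|-\theta-2b)_+\quad(j\notin D).
\]
Then $r=A^T\phi-X-e$ has the required properties. Reveal the pairs $(X_i,\mathbf 1_{i\in D})$ one at a time, and put
\[
\phi_m=\sum_{i\le m}(X_i-\E X_i)a_i,\qquad Z_m=\|\phi_m\|_2^2+\sum_{i>m}\Var X_i .
\]
Since the columns have unit norm, $Z_m$ is a nonnegative martingale. It satisfies $Z_0\le\Lambda k$ and $Z_N=\|\phi\|_2^2$. By Doob's inequality, the event $\mathcal E=\{\max_mZ_m\le\lambda\Lambda k\}$ has probability at least $1-1/\lambda$. We note that $|\E X_i|\le p$ and $\Var X_i\le p_i$.

Let $\mathcal N(j)=\{i:|G_{ij}|>b/2\}$, a set which contains $j$. A subset $J\subseteq\mathcal N(j)$ with $|J|\le s$ satisfies $|J|b^2/4\le\|A_J^Ta_j\|_2^2\le1+U$. Hence, for large $k$,
\[
|\mathcal N(j)|\le K_b:=4(1+U)/b^2.
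\]
We estimate $e_j$ according to whether $\mathcal N(j)$ meets $D$.

\emph{Indices with $\mathcal N(j)\cap D\ne\emptyset$.} The variable
\[
R_{ij}=c_j-X_iG_{ij}=\sum_{l\ne i}(X_l-\E X_l)G_{lj}-G_{ij}\E X_i
\]
is independent of the event $\{i\in D\}$, and $\E R_{ij}^2\le v_j+p^2$. If $j\in D$, then $e_j=R_{jj}$. If $j\notin D$ and $i\in\mathcal N(j)\cap D$, then $|X_iG_{ij}|\le L\le\theta$, so $|e_j|\le|R_{ij}|$. These indices therefore contribute at most
\[
\sum_j\pi_j(v_j+p^2),\qquad\pi_j=\sum_{i\in\mathcal N(j)}p_i,
\]
to $\E\|e\|_2^2$. We have $\pi_j\le K_bp\le1$ and, by symmetry of $G$, $\sum_j\pi_j\le K_b\nu k$. The contribution is $o(k)$ by \eqref{piv}.

\emph{Indices with $\mathcal N(j)\cap D=\emptyset$.} Consider the martingale $c_{j,m}=\langle a_j,\phi_m\rangle$. For every $j$, let $\tau_j$ be the first $m$ with $|c_{j,m}|>\theta+b$, or $\infty$ if there is none, and let
\[
B_j=\{\tau_j\le N,\ Z_{\tau_j}\le\lambda\Lambda k\}.
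\]
The event $B_j$ is determined at time $\tau_j$. Conditionally on the history up to that time, $c_j-c_{j,\tau_j}$ has second moment at most $v_j$.

When $\mathcal N(j)\cap D=\emptyset$, every increment of $c_{j,m}$ has modulus at most $b$. Indeed, an index $i\in D$ contributes at most $2|G_{ij}|\le b$, and an index $i\notin D$ contributes at most $p\le b$. If in addition $\mathcal E$ holds and $e_j\ne0$, then $B_j$ occurs and $|c_{j,\tau_j}|\le\theta+2b$. It follows that $|e_j|\le|c_j-c_{j,\tau_j}|$. These indices therefore contribute at most
\[
\sum_j\Pp(B_j)v_j
\]
to $\E[\|e\|_2^2\mathbf 1_{\mathcal E}]$. By \eqref{piv}, it remains to show that $\sum_j\Pp(B_j)=O(k)$.

Condition on a history up to $\tau_j$ for which $B_j$ occurs. By Markov's inequality, $\|\phi\|_2^2>\lambda^2\Lambda k$ has conditional probability at most $1/\lambda$. By Chebyshev's inequality, $|c_j|<\theta$ has conditional probability at most $v_j/b^2$. Lemma \ref{var} now shows that, for all but $s$ indices $j$,
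\[
\Pp\big(|c_j|\ge\theta,\ \|\phi\|_2^2\le\lambda^2\Lambda k\big)\ge\tfrac12(1-1/\lambda)\,\Pp(B_j).
\]
Apply Lemma \ref{count} with $Y=\lambda^2\Lambda k$. Since $\mu Y\to\lambda^2\Lambda U/t<\theta^2$, the left sides sum to $O(k)$. This completes the proof.
\end{proof}

To absorb the error $e$, we need to control all of $h$ by its part outside $D$. The set $D$ may be much larger than $s$, so this does not follow from \eqref{width} alone.

\begin{Lemma}\label{mass}
For each fixed $\beta\in(0,1)$ there is a constant $C_1$ such that, for large $k$ and small $p$, with probability at least $1-\beta$,
\begin{equation}\label{masseq}
\sqrt k\,\|h\|_2\le C_1\big(\sqrt k\,\|Ah\|_2+\|h_{D^c}\|_1\big)\qquad\text{for all }h\in\R^N.
\end{equation}
\end{Lemma}

\begin{proof}
Put $\eta=(\tr\Sigma^2/k)^{1/2}$, which is $o(1)$ by Lemma \ref{var}. Let $P$ be the spectral projection of $\Sigma$ for the eigenvalues larger than $\eta$, and let $Q$ be the complementary projection. Then
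\[
\tr(P\Sigma)\le\eta^{-1}\tr\Sigma^2=\eta k,\qquad\|Q\Sigma Q\|\le\eta.
\]
By the Cauchy--Schwarz inequality, $\sum_ip_i|\langle Qa_i,f\rangle|\le\sqrt{\eta\nu k}\,\|f\|_2$. Thus Lemma \ref{lemSC} gives, for any fixed index set $I$ and any nonempty compact $\mathcal K$,
\begin{equation}\label{sc}
\E\sup_{f\in\mathcal K}\sum_{i\in D\cap I}|\langle Qa_i,f\rangle|
\le\sqrt{\eta\nu k}\,\sup_{f\in\mathcal K}\|f\|_2+2\,\E\sup_{f\in\mathcal K}\Big\langle\sum_{i\in D\cap I}\epsilon_iQa_i,f\Big\rangle .
\end{equation}

For $i\in D$, the equality $\langle Qa_i,a_i\rangle=1-\|Pa_i\|_2^2$ gives
\[
h_i=\langle Qa_i,Ah\rangle-\langle Qa_i,Ah_{D^c}\rangle-\sum_{j\in D\setminus\{i\}}\langle Qa_i,a_j\rangle h_j+\|Pa_i\|_2^2\,h_i .
\]
Let $0<\zeta\le1$ be a constant to be chosen, and let $\mathcal U=\{u\in\R^N:\|u\|_2\le1,\ \|u\|_1\le\zeta\sqrt k\}$. Summing absolute values over $i\in D$, we obtain
\begin{equation}\label{four}
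\|h_D\|_1\le W_1\|Ah\|_2+W_2\Big(\|h\|_2+\frac{\|h_{D^c}\|_1}{\zeta\sqrt k}\Big)+(W_3+W_4)\|h\|_2,
\end{equation}
where
\begin{align*}
W_1&=\sqrt{|D|}\,\|A_D\|,&
W_2&=\sup_{u\in\mathcal U}\sum_{i\in D}|\langle Qa_i,Au\rangle|,\\
W_3&=\sup_{\|u\|_2\le1}\sum_{i\in D}\Big|\sum_{j\in D\setminus\{i\}}\langle Qa_i,a_j\rangle u_j\Big|,&
W_4&=\Big(\sum_{i\in D}\|Pa_i\|_2^4\Big)^{1/2}.
\end{align*}
By \eqref{AD}, $\E W_1\le C\sqrt k$. Also $\E W_4^2\le\tr(P\Sigma)\le\eta k$.

To bound $W_3$, let $I$ be a uniformly random subset of $\{1,\dots,N\}$, independent of $D$, and put $J=D\setminus I$. For $i\ne j$, the event $\{i\in I,\ j\notin I\}$ has probability $1/4$. Jensen's inequality gives
\[
W_3\le4\,\E_I\sup_{\|u\|_2\le1}\sum_{i\in D\cap I}|\langle Qa_i,Au_J\rangle|.
\]
Given $I$, the sets $D\cap I$ and $J$ are independent. Condition on $I$ and $J$, and apply \eqref{sc} to $\mathcal K=\{Au_J:\|u\|_2\le1\}$. Since
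\[
\E\Big\|A_J^T\sum_{i\in D\cap I}\epsilon_iQa_i\Big\|_2^2\le\sum_{j\in J}a_j^TQ\Sigma Qa_j\le\eta|J|,
\]
the right side of \eqref{sc} is at most $\sqrt{\eta\nu k}\,\|A_J\|+2\sqrt{\eta|J|}$. Hence $\E W_3\le C\sqrt{\eta k}$.

To bound $W_2$, note that $\|Au\|_2\le2C_0$ on $\mathcal U$ by \eqref{width}. Put $\phi=\sum_{i\in D}\epsilon_ia_i$. Then $\E\|\phi\|_2^2=\nu k$ and $\E\|P\phi\|_2^2\le\eta k$. So \eqref{sc} gives
\[
\E W_2\le C\sqrt{\eta k}+2\,\E\sup_{u\in\mathcal U}\langle A^T\phi,u\rangle .
\]
Apply Lemma \ref{cert} to $X_i=\epsilon_i\mathbf 1_{i\in D}$, with $\Lambda=\nu$, $b=1/2$, a fixed $\lambda>1$, and $\theta=\theta_\lambda:=1+\lambda\sqrt{\nu U/t}$. On $\mathcal E$ the last supremum is at most $(\theta_\lambda+1)\zeta\sqrt k+\|e\|_2$. On the complement it is at most $2C_0\|\phi\|_2$, and $\E[\|\phi\|_2\mathbf 1_{\mathcal E^c}]\le\sqrt{\nu k/\lambda}$. Consequently
\[
\E W_2\le\big(C\lambda^{-1/2}+2(\theta_\lambda+1)\zeta+o(1)\big)\sqrt k,
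\]
where $C$ does not depend on $\lambda$ or $\zeta$.

Choose first $\lambda$ large and then $\zeta$ small, so that $\E(W_2+W_3+W_4)\le\beta\sqrt k/(4C_0)$ for large $k$ and small $p$. By Markov's inequality, with probability at least $1-\beta$,
\[
W_2+W_3+W_4\le\frac{\sqrt k}{2C_0},\qquad W_1\le\frac{2C\sqrt k}\beta.
\]
Substitute \eqref{four} into the second inequality of \eqref{width}. The coefficient of $\|h\|_2$ on the right is at most $1/2$, and \eqref{masseq} follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
We first treat a diffuse prior. Since $\Gamma U/t<1$, we can fix $\theta\in[L,1)$ and $\lambda>1$ with $\theta^2>\lambda^2\Gamma U/t$. Put $b=(1-\theta)/3$ and $q=1-1/\lambda$. Apply Lemma \ref{cert} to $X_i=\w_i\sigma_i$ with $\Lambda=\Gamma$, and Lemma \ref{mass} with $\beta=q/4$. By Markov's inequality, the event that $\mathcal E$ holds and $\|e\|_2>b\sqrt k/(2C_1)$ has probability $o(1)$. So, with probability at least $q/2$, we have \eqref{masseq} together with
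\[
\|\phi\|_2\le\sqrt{\lambda\Gamma k},\qquad\|e\|_2\le\frac{b\sqrt k}{2C_1}.
\]
The weights equal $1$ outside $D$, and $\|r\|_\infty\le1-b$. On this event, every $h$ therefore satisfies
\begin{align*}
\Delta(h)&\ge\langle X,h\rangle+\|h_{D^c}\|_1
=\langle\phi,Ah\rangle-\langle r,h\rangle-\langle e,h\rangle+\|h_{D^c}\|_1\\
&\ge b\|h_{D^c}\|_1-\sqrt{\lambda\Gamma k}\,\|Ah\|_2-\frac b{2C_1}\sqrt k\,\|h\|_2 .
\end{align*}
Bounding $\|h_{D^c}\|_1$ from below by \eqref{masseq}, we get
\begin{equation}\label{good}
\Delta(h)\ge c_2\sqrt k\,\|h\|_2-C_2\sqrt k\,\|Ah\|_2\qquad\text{for all }h,
\end{equation}
where $c_2=b/(2C_1)$ and $C_2=b+\sqrt{\lambda\Gamma}$.

We now raise the probability. Let $\mathcal G$ be the set of configurations that satisfy \eqref{good}, so that $\Pp(\mathcal G)\ge q/2$. Replacing a configuration $\xi$ by $\xi'$ changes $\Delta(h)$ by at most $2\sum_{i:\xi_i\ne\xi_i'}|h_i|$. Apply Lemma \ref{lemTal} with radius $c_2\sqrt k/4$. With probability at least $1-(2/q)e^{-c_2^2k/64}$,
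\begin{equation}\label{good2}
\Delta(h)\ge\frac{c_2}2\sqrt k\,\|h\|_2-C_2\sqrt k\,\|Ah\|_2\qquad\text{for all }h.
\end{equation}
By the Chernoff bound, $|D|\le2\nu k$ except with probability $e^{-\nu k/3}$. Assume that both events hold.

Let $x$ be compatible, let $x+h$ solve \eqref{prog}, and put $R=\|x_{T_0^c}\|_{1,\w}$. Since $x$ is feasible, \eqref{cone} and \eqref{good2} give
\begin{equation}\label{pre}
\|h\|_2\le C\big(\|Ah\|_2+R/\sqrt k\big).
\end{equation}
In the $l_2$ setting we have $\|Ah\|_2\le2\varepsilon$, which proves \eqref{errl2}. In the Dantzig selector setting, $\|A^TAh\|_\infty\le2\varepsilon$. From $\Delta(h)\ge\|h_{D^c}\|_1-\|h_D\|_1$ we obtain
\[
\|h\|_1\le2\sqrt{|D|}\,\|h\|_2+2R\le C\sqrt k\big(\|Ah\|_2+R/\sqrt k\big).
\]
Hence $\|Ah\|_2^2\le2\varepsilon\|h\|_1\le C\sqrt k\,\varepsilon(\|Ah\|_2+R/\sqrt k)$. This implies $\|Ah\|_2\le C\sqrt k\,\varepsilon+R/\sqrt k$, and \eqref{errDS} follows from \eqref{pre}.

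Finally, consider the uniform model. Place each index independently in $T_0\cap\tT$, $T_0\setminus\tT$ or $\tT\setminus T_0$, with probabilities equal to the prescribed sizes divided by $N$, and use the prescribed signs. This is a $(\nu k/N)$-diffuse prior. Conditioning it on the three sizes being equal to their means gives the uniform model. A multinomial distribution with integer means has a mode at its mean, and $\Pp(|D|\le2\nu k)\ge1/2$. So the conditioning event has probability at least $\frac12(2\nu k+1)^{-3}$. This polynomial factor is absorbed by decreasing $c$ and increasing $k_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sharp}]
Put $M=\lceil\nu k/p\rceil$. Let $\xi_1,\dots,\xi_M$ be independent and identically distributed, with the means required in Definition \ref{defprior} and with any law for the signs. No other index is ever selected. This prior is $p$-diffuse.

Fix $\theta\in(0,1)$ close to $1$, and put
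\[
\tau=\frac t{\theta^3\Gamma},\qquad\mu=\frac1{\theta^3\Gamma k},\qquad
\mathcal X=\big\{X\in\{0,\pm\omega,\pm1\}^M:\|X\|_2^2\ge\theta\Gamma k\big\}.
\]
For $X\in\mathcal X$ let $f_X=X/(\theta\|X\|_2^2)$. Then
\[
\langle f_X,X\rangle=1/\theta,\qquad\|f_X\|_\infty\le\mu,\qquad\|f_X\|_2^2\le\mu .
\]
Put $m=k^2$. For each $X\in\mathcal X$, take unit vectors $z_{X,1},\dots,z_{X,m}$ with mutual inner products $-1/(m-1)$, so that their sum is zero. Place the families belonging to different $X$ in mutually orthogonal spaces. The first $M$ columns of $A$ are $(e_i,0)$, where $e_1,\dots,e_M$ is the standard basis of $\R^M$. The remaining columns are
\[
\Big(f_X,\ \sqrt{1-\|f_X\|_2^2}\;z_{X,l}\Big),\qquad X\in\mathcal X,\quad1\le l\le m .
\]
In block form, $A(v,u)=(v+Fu,Zu)$.

By the Chernoff bound, the random vector $X=(\w_i\sigma_i)_{i\le M}$ belongs to $\mathcal X$ with probability at least $1-e^{-(1-\theta)^2\Gamma k/2}$. In that case, let $h$ equal $-f_X$ on the first $M$ coordinates, $1/m$ on the $m$ coordinates belonging to $X$, and zero elsewhere. Then $Ah=0$. Since $f_X$ is supported in $T_0$,
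\[
\Delta(h)=-\langle X,f_X\rangle+1=1-1/\theta<0.
\]
So the configuration is lost.

(1) Choose $\theta$ so that $\tau<U$. All columns have unit norm. For large $k$ we have $1/(m-1)\le\mu$, and so distinct columns have inner product at most $\mu$ in modulus. Gershgorin's theorem gives $\delta_{tk}\le(s-1)\mu\le\tau$, where $s=\lceil tk\rceil$. For $s$-sparse $(v,u)$, as $k\to\infty$,
\[
\|Fu\|_2^2\le s\mu\|u\|_2^2=(\tau+o(1))\|u\|_2^2,\qquad\|Zu\|_2^2=(1+o(1))\|u\|_2^2 .
\]
Using $\|v\|_2^2\le2\|v+Fu\|_2^2+2\|Fu\|_2^2$, we find
\begin{equation}\label{low}
\|v\|_2^2+\|u\|_2^2\le2\|v+Fu\|_2^2+(2\tau+1+o(1))\|Zu\|_2^2 .
\end{equation}
The right side is at most $(2U+2)\|A(v,u)\|_2^2$, which gives the bound on $\delta_{tk}^-$.

(2) Choose $\theta$ so that $2\tau/(2\tau+1)<\delta$, and define
\[
A'(v,u)=\big(v+Fu,\ \sqrt{\tau+1/2}\;Zu\big).
\]
This matrix has the same kernel as $A$, and $\tau\ge1/2$. For $s$-sparse unit vectors $(v,u)$, inequality \eqref{low} and the bound $\delta_{tk}(A)\le\tau$ give
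\[
\tfrac12-o(1)\le\|A'(v,u)\|_2^2=\|A(v,u)\|_2^2+(\tau-\tfrac12)\|Zu\|_2^2\le2\tau+\tfrac12+o(1).
\]
Therefore $A'/\sqrt{\tau+1/2}$ has restricted isometry constant at most $2\tau/(2\tau+1)+o(1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{unif}]
Put $\psi(u)=u-1-\log u$. Choose $0<a<\Gamma$ and $0<U_1<U$ with $t/a<\psi(1+U_1)$. Define $L_1\in(0,1)$ by $\psi(1-L_1)=\psi(1+U_1)$. Since $\psi(1-u)\ge\psi(1+u)$ for $0\le u<1$, we have $L_1\le U_1$. Fix $L$ with $L_1<L<\min\{1,U\}$.

Let $n=\lceil2ak\log K\rceil$, and let $H$ be an $n\times N$ standard Gaussian matrix with columns $g_j$. The columns of $A$ are $a_j=g_j/\|g_j\|_2$. Below, $K$ is large and fixed, and ``with high probability'' refers to $k\to\infty$. With high probability, $\|g_j\|_2=(1+o(1))\sqrt n$ for all $j$.

We first verify \eqref{hyp}. For a fixed unit vector $v$, the Chernoff bound for the chi-square distribution shows that $\|Hv\|_2^2/n\in[1-L_1,1+U_1]$ except with probability
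\[
2e^{-n\psi(1+U_1)/2}\le2e^{-a\psi(1+U_1)k\log K}.
\]
Take an $\eta$-net of the unit sphere of each $s$-dimensional coordinate subspace, where $s=\lceil tk\rceil$. These nets can be chosen to have at most $(eK/t)^s(3/\eta)^s$ points in total. Since $a\psi(1+U_1)>t$, a union bound applies when $K$ is large. The usual approximation argument then places $\|Hv\|_2/\sqrt n$ between
\[
\sqrt{1-L_1}-\frac{\eta\sqrt{1+U_1}}{1-\eta}\qquad\text{and}\qquad\frac{\sqrt{1+U_1}}{1-\eta}
\]
for all $s$-sparse unit vectors $v$. With $\eta$ chosen small in terms of $L,L_1,U,U_1$, it follows that $A$ satisfies \eqref{hyp} with high probability. This step did not use $a<\Gamma$.

Next, fix $\epsilon\in(0,1)$ with $(1-\epsilon)^2\Gamma>(1+2\epsilon)^2a$, and put $r=(1-\epsilon)\sqrt{2\log K}$. We claim that, with high probability,
\begin{equation}\label{cover}
\|H^T\phi\|_\infty\ge r\|\phi\|_2\qquad\text{for all }\phi\in\R^n .
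\end{equation}
For a fixed unit vector $\phi$, the number of indices with $\langle g_j,\phi\rangle\ge r+1$ is binomial with mean $NK^{-(1-\epsilon)^2+o_K(1)}$, where $o_K(1)\to0$ as $K\to\infty$. For large $K$ this mean is at least $kK^\epsilon$. The number is therefore at least $kK^\epsilon/2>k$, except with probability $e^{-kK^\epsilon/8}$. A net of mesh $1/(3\sqrt K)$ in the unit sphere can be chosen with at most $(9\sqrt K)^n=e^{O(k\log^2K)}$ points. For large $K$, the lower bound thus holds with high probability at all points of the net. Also $\|H\|\le3\sqrt N$ with high probability. Passing from a net point to a unit vector within the mesh distance changes $H^T\phi$ by at most $\sqrt k$ in Euclidean norm, so at most $k$ of its coordinates change by more than $1$. This proves \eqref{cover}.

For $T_0$ independent of $H$, the standard bound on the norm of a Gaussian matrix \cite{DS} gives, with high probability,
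\begin{equation}\label{AT}
\|A_{T_0}\|\le1+\sqrt{k/n}+\epsilon\le1+2\epsilon,
\end{equation}
provided that $K$ is large. By Fubini's theorem we can fix $H$ so that the estimate on its column norms, \eqref{hyp} and \eqref{cover} hold, and \eqref{AT} holds for a proportion $1-o(1)$ of the sets $T_0$.

Suppose that a configuration with such a $T_0$ is not lost. Then $\Delta\ge0$ on $\ker A$. By the Hahn--Banach theorem there is $\phi$ with $\langle A^T\phi,h\rangle\le\Delta(h)$ for all $h$. This forces $(A^T\phi)_i=\w_i\sigma_i$ on $T_0$ and $\|A^T\phi\|_\infty\le1$. Hence
\[
\Gamma k=\|A_{T_0}^T\phi\|_2^2\le(1+2\epsilon)^2\|\phi\|_2^2,
\]
and \eqref{cover} yields
\[
1\ge\|A^T\phi\|_\infty^2\ge(1-o(1))\frac{r^2}n\|\phi\|_2^2\ge(1-o(1))\frac{(1-\epsilon)^2\Gamma}{(1+2\epsilon)^2a}.
\]
For large $k$ this contradicts the choice of $\epsilon$. Every such configuration is therefore lost.
\end{proof}

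\end{document}
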